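\documentclass[preprint,10pt]{elsarticle}

\usepackage{amssymb,amsthm,amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{hypothesis}[thm]{Hypothesis}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{example}[thm]{Example}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bJ}{\mathbb{J}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\begin{frontmatter}

\title{A short proof of the feedback synthesis for discounted control of stochastic Volterra equations with completely monotone kernels}
\author{Claude}
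\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Mastrogiacomo's theorems on the infinite horizon control of a stochastic Volterra equation with Lipschitz drift, additive noise and bounded running cost, where the control acts through the noise. We use no Malliavin calculus and do not differentiate the backward equation. For every positive discount, if the Hamiltonian is continuous and has a unique, measurable minimizer, we obtain the verification theorem and an optimal feedback in terms of an explicit generalized derivative of the value function. Under further regularity assumptions this is a true derivative, and the value function is the unique mild solution of the HJB equation. These assumptions cover both the hypotheses printed in the original paper, which turn out to make the Hamiltonian independent of the state, and the two gradient bounds on which its proof relies. Examples show that in the state dependent case neither bound can be omitted.
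\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

We are concerned with the controlled Volterra equation
\begin{equation}\label{eq:Volterra}
\begin{cases}
\displaystyle\frac{\mathrm d}{\mathrm dt}\int_{-\infty}^t a(t-s)u(s)\dd s
=Au(t)+f(u(t))+g\,[r(u(t),\gamma_t)+\dot W_t], & t>0,\\
u(t)=u_0(t), & t\le 0,
\end{cases}
\end{equation}
in a Hilbert space $H$. The kernel $a$ is completely monotone and singular at the origin, $A$ is sectorial, $W$ is a cylindrical Wiener process, and $g$ may be degenerate. The control $\gamma$ takes values in a set $\cU$ and is chosen to minimize $\bE\int_0^\infty e^{-\lambda t}\ell(u(t),\gamma_t)\dd t$, where $\lambda>0$.

The construction of Desch and Miller \cite{DM} and Bonaccorsi and Desch \cite{BD} removes the memory. It gives $u=J\bx$, where
\begin{equation}\label{eq:state}
\mathrm d\bx_t=[B\bx_t+F(\bx_t)]\dd t+G\,[r(J\bx_t,\gamma_t)\dd t+\mathrm dW_t],\qquad \bx_0=x.
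\end{equation}
Here $B$ generates an analytic semigroup on a Hilbert space $X$, and $J$ is bounded only on a smaller space $X_\eta$. The coefficients $F=(I-B)Pf(J\,\cdot)$ and $G=(I-B)Pg$ take values outside $X$. The Hamiltonian is
\begin{equation}\label{eq:ham}
\psi(x,z)=\inf_{\gamma\in\cU}\{\ell(Jx,\gamma)+z\cdot r(Jx,\gamma)\}.
\end{equation}
With $\cL$ the formal generator of the uncontrolled state, the Hamilton--Jacobi--Bellman equation reads
\begin{equation}\label{eq:HJB}\tag{HJB}
\cL v(x)=\lambda v(x)-\psi(x,\nabla v(x)G).
\end{equation}

The main result of Mastrogiacomo \cite[Theorems 8.3 and 9.2]{M} asserts that \eqref{eq:HJB} has a unique mild solution $v$, that $v$ is the value function, that a control is optimal exactly when it minimizes \eqref{eq:ham} at $(\bx_t,\nabla v(\bx_t)G)$, and that the closed loop equation has a weak solution. The difficulty is to give a meaning to $\nabla v\,G$ and to identify it with the process $Z$ of a backward stochastic differential equation (BSDE). In \cite{M}, following Hu and Tessitore \cite{HT}, finite horizon BSDEs are differentiated and the derivatives are sent to the limit by weak compactness. This is repeated with a second family of BSDEs for the singular directions. Then $Z$ is identified through a theorem on joint quadratic variations, proved by Malliavin calculus in \cite{CM}.

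We replace this by three short arguments.
\begin{enumerate}
\item The function $v$ is the fixed point of a contraction on bounded continuous functions.
\item The process $Z$ equals $Dv(\bx)$, where
\[
Dv(x)=\lim_{n\to\infty}n\,\bE[v(\bx^x_{1/n})W_{1/n}]
\]
and $\bx^x$ is the uncontrolled state. This follows from Lebesgue's differentiation theorem and needs no smoothness. When $v$ is smooth, a first order expansion gives $Dv=\nabla v\,G$.
\item The increment $v(y)-v(x)$ is an explicit integral. One estimate on it gives both the gradient and its extension to the singular directions.
\end{enumerate}
From the theory of BSDEs we need only the existence, uniqueness and stability theorem for Lipschitz equations on a bounded interval.

The assumptions call for a comment. If $\psi$ is continuous and has a unique, measurable minimizer, the first two arguments solve the control problem for every $\lambda>0$, with $Dv$ in the feedback law. For the differentiability of $v$, \cite[Hypothesis 7.1]{M} asks that $h\mapsto\nabla_x\psi(x,z)h$ be continuous in the norm of $X$. We prove the result under this hypothesis, but we find that it forces $\psi$ to be independent of $x$. If the norm of $X_\eta$ is meant instead, a mild solution need not exist (Example \ref{ex}). The argument of \cite{M} uses two more properties: a bound on $\nabla_x\psi$, and a bound on the derivative of the flow that is uniform in time. The latter is asserted in \cite[Proposition 6.1]{M}, but it does not follow from the assumptions made there. We prove the whole result for state dependent $\psi$ under weaker forms of these two bounds (Hypothesis \ref{hp:reg}).

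Several ingredients are borrowed. The Girsanov linearization that handles every $\lambda>0$ is due to Briand and Hu \cite{BH} and Royer \cite{R}. It is applied to gradients, for dissipative dynamics, in \cite{HT}; see also \cite{BC}. The fixed point argument is Blackwell's \cite{Bl}, applied to the dynamic programming operators of Peng \cite{P}. Fuhrman and Tessitore \cite{FT05} introduced feedback laws based on a generalized directional gradient, and $Dv$ is an explicit object of this kind. Its formula is the one used for $Z$ in time discretizations of BSDEs \cite{BT}. The martingale argument for uniqueness and the fundamental relation follow the scheme of \cite{FT02,FT04}. Our contribution is to combine these ideas so that the derivative BSDEs, the compactness arguments and the Malliavin calculus become unnecessary.

Related results have been obtained in other settings. For differentiable coefficients on a finite horizon, $Z$ is identified in Banach spaces in \cite{ABM}. Bolli and de Feo \cite{BdF} treat linear Volterra dynamics on a finite horizon, and they too place the coefficients in a larger space. Their method, like that of \cite{BG,BF} for stationary equations, relies on partial smoothing of the transition semigroup, which is not assumed here. Fontana \cite{F} uses BSDEs without a lift, in finite dimension and on a finite horizon.

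Sections \ref{sec:not} and \ref{sec:setting} contain the assumptions and the state space. Sections \ref{sec:forward} and \ref{sec:backward} treat the forward and backward equations. The two parts of the main result are Theorem \ref{thm:HJB} in Section \ref{sec:HJB} and Theorem \ref{thm:control} in Section \ref{sec:control}.

\section{Notations and main assumptions}\label{sec:not}

The spaces $H$, $\Xi$, $U$ are real separable Hilbert spaces, and $\cU\subset U$ is nonempty. We identify $\Xi^*$ with $\Xi$ and denote its scalar product by a dot. We write $L_2$ for Hilbert--Schmidt operators and $C_b$ for bounded continuous real functions. A map between Banach spaces is of class $\cG^1$ if it is continuous and G\^ateaux differentiable with strongly continuous derivative. The chain rule holds in this class \cite[Section 2.2]{FT02}. Constants $C$ and $C_T$ may change from line to line.

Unless a control system is specified, $W$ is a cylindrical Wiener process in $\Xi$, $(\cF_t)$ is its augmented filtration, and $\bE_t=\bE[\,\cdot\mid\cF_t]$. We denote by $\cH^2_T$ the progressive processes that are square integrable on $\Omega\times[0,T]$, and by $\cH^2_{\rm loc}$ those that belong to $\cH^2_T$ for every $T$. For real $\xi\in L^2(\Omega)$, the vector $\bE_t[\xi(W_{t+\delta}-W_t)]\in\Xi$ is defined by its coordinates in an orthonormal basis. Bessel's inequality gives
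\begin{equation}\label{eq:bessel}
\big|\bE_t[\xi(W_{t+\delta}-W_t)]\big|^2\le\delta\,\bE_t[\xi^2].
\end{equation}

The following assumptions, all made in \cite{M}, are in force throughout.

\begin{hypothesis}\label{hp:main}
\begin{enumerate}
\item The kernel $a$ is completely monotone and locally integrable, $a(0+)=\infty$, and its Laplace transform $\hat a$ satisfies
\[
\alpha(a):=\sup\Big\{\rho:\int_1^\infty \frac{s^{\rho-2}}{\hat a(s)}\dd s<\infty\Big\}>\frac12 .
\]
\item The operator $A$ is sectorial and generates an analytic semigroup on $H$.
\item The map $f:H\to H$ is Lipschitz, and $g\in L_2(\Xi,H)$.
\item The map $r:H\times U\to\Xi$ is Borel, $|r|\le K$, and $r(\cdot,\gamma)$ is Lipschitz uniformly in $\gamma$.
\item The function $\ell:H\times U\to\R$ is continuous, $|\ell|\le M$, and $\lambda>0$.
\end{enumerate}
\end{hypothesis}

From \eqref{eq:ham} we get
\begin{equation}\label{eq:psi}
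|\psi(x,0)|\le M,\qquad |\psi(x,z)-\psi(x,z')|\le K|z-z'|.
\end{equation}

\section{The analytical setting}\label{sec:setting}

The theorems in question are statements about \eqref{eq:state}. We recall from \cite{BD} the objects that appear in it; see also \cite[Section 3]{M}. Write $a(t)=\int_{[0,\infty)}e^{-\kappa t}\nu(\mathrm d\kappa)$, where $\nu$ is locally finite and has infinite mass. Set $X=L^2((1+\kappa)\nu(\mathrm d\kappa);H)$. An element $x\in X$ belongs to $D(B)$ if there is $u\in D(A)$ such that
\begin{equation}\label{eq:domain}
u-\kappa x(\kappa)\in X,\qquad \int(u-\kappa x(\kappa))\,\nu(\mathrm d\kappa)=Au.
\end{equation}
In that case $Jx=u$ and $Bx=u-\kappa x$. The operator $B$ generates an analytic semigroup. As in \cite{M}, its growth bound is understood to be less than $1$, so that the powers of $I-B$ are defined.

Let $X_\rho=(X,D(B))_{\rho,2}$, with norm $|\cdot|_\rho$, and fix $\eta,\theta\in(0,1)$ with
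\[
\eta>\tfrac12(1-\alpha(a)),\qquad \theta<\tfrac12(1+\alpha(a)),\qquad \theta-\eta>\tfrac12 .
\]
Then $J$ extends to an element of $L(X_\eta,H)$. There is $P\in L(H,X_\theta)$ such that the linear Volterra equation with forcing term $\varphi$ is solved by $u=J\bx$, where $\bx'=B\bx+(I-B)P\varphi$ and $\bx_0(\kappa)=\int_{-\infty}^0e^{\kappa s}u_0(s)\dd s$. Since $\theta$ may be increased slightly, $(I-B)^\theta P\in L(H,X)$.

Let $E$ be the completion of $X$ for the norm $|h|_E=|(I-B)^{\theta-1}h|_X$. The inclusions $X_\eta\subset X\subset E$ are continuous and dense, and $e^{tB}$ is strongly continuous on each space. The map $F:X_\eta\to E$ is Lipschitz, and $G\in L_2(\Xi,E)$. By analyticity,
\begin{equation}\label{eq:smooth}
|e^{tB}h|_\eta\le C_T\,t^{-\beta}|h|_E\quad(0<t\le T),\qquad \beta:=1+\eta-\theta<\tfrac12 .
\end{equation}

\begin{defn}\label{def:regular}
A function $w:X_\eta\to\R$ is \emph{regular} if it is bounded, of class $\cG^1$, and $|\nabla w(x)h|\le C|h|_E$ for all $x,h\in X_\eta$.
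\end{defn}

A regular $w$ is Lipschitz for $|\cdot|_E$, so it extends to an element of $C_b(X)$. By density and the uniform bound, $(x,h)\mapsto\nabla w(x)h$ extends continuously to $X_\eta\times E$. Since $(I-B)^{1-\theta}$ is an isometry of $X$ onto $E$, regularity amounts to conditions 1--3 of \cite[Definition 8.1]{M}. In the notation used there,
\[
\nabla w(x)G=[\nabla w(I-B)^{1-\theta}](x)\,(I-B)^\theta Pg .
\]

\section{The forward equation}\label{sec:forward}

Put $\Phi\varphi(t)=\int_0^te^{(t-s)B}\varphi(s)\dd s$. By \eqref{eq:smooth} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:conv}
|\Phi\varphi(t)|_\eta^2\le C_T\int_0^t|\varphi(s)|_E^2\dd s,\qquad t\le T.
\end{equation}
Approximation by $X_\eta$-valued step functions shows that $\Phi$ maps $L^2(0,T;E)$ into $C([0,T];X_\eta)$. For $0<\varepsilon<\frac12-\beta$ we have $\int_0^Tt^{-2\varepsilon}\|e^{tB}G\|^2_{L_2(\Xi,X_\eta)}\dd t<\infty$. Hence, by the factorization method \cite[Section 5.3]{DPZ}, the process $W_B(t)=\int_0^te^{(t-s)B}G\dd W_s$ has continuous paths in $X_\eta$.

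For $x\in X_\eta$, equation \eqref{eq:state} means
\begin{equation}\label{eq:mild}
\bx=e^{\cdot B}x+\Phi\big(F(\bx)+Gr(J\bx,\gamma)\big)+W_B .
\end{equation}
By \eqref{eq:conv}, Picard iteration converges path by path and gives a unique continuous adapted solution, on any stochastic basis and for any predictable $\gamma$.

We write $\bx^x$ for the solution with the term containing $r$ removed. By \eqref{eq:conv} and Gronwall's lemma, $\bx^x$ is a Lipschitz function of $(x,W_B)$ for the supremum norm on $[0,T]$, and $\sup_{t\le T}\bE|\bx^x_t|_\eta^2<\infty$. In particular, the law of $(\bx^x,W)$ does not depend on the stochastic basis. By uniqueness, $\bx^x_{t+\cdot}$ is the solution that starts at $\bx^x_t$ and is driven by $W_{t+\cdot}-W_t$. We call this the flow property. It makes $\bx^x$ a Markov process, with semigroup $\cP_tw(x)=\bE w(\bx^x_t)$.

\begin{prop}\label{prop:flow}
Suppose that $f$ is of class $\cG^1$. Almost surely, for every $T$, the map $x\mapsto\bx^x$ is of class $\cG^1$ from $X_\eta$ to $C([0,T];X_\eta)$. With a deterministic constant,
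\begin{equation}\label{eq:flow}
|\nabla\bx^x_th|_\eta\le C_T\min\{|h|_\eta,\ t^{-\beta}|h|_E\},\qquad 0<t\le T,\quad x,h\in X_\eta.
\end{equation}
\end{prop}

\begin{proof}
Let $L_t\in L(X_\eta,E)$ be strongly continuous in $t$, with norm at most $\operatorname{Lip}F$. Let $y$ solve $y=e^{\cdot B}h+\Phi(Ly)$, and let $y'$ correspond to another such family $L'$. By \eqref{eq:conv}, Gronwall's lemma and \eqref{eq:smooth},
\begin{align*}
\sup_{t\le T}|y_t-e^{tB}h|_\eta^2&\le C_T\int_0^T|e^{tB}h|_\eta^2\dd t\le C_T|h|_E^2,\\
\sup_{t\le T}|y'_t-y_t|_\eta^2&\le C_T\int_0^T|(L'_t-L_t)y_t|_E^2\dd t .
\end{align*}
Take $L_t=\nabla F(\bx^x_t)$. The quotient $(\bx^{x+\varepsilon h}-\bx^x)/\varepsilon$ is the solution $y'$ for which $L'_t$ is the average of $\nabla F$ on the segment from $\bx^x_t$ to $\bx^{x+\varepsilon h}_t$. By the second estimate and dominated convergence, it tends to $y$. The same estimate shows that $y$ is continuous in $x$. The first estimate gives \eqref{eq:flow}.
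\end{proof}

\section{The backward equation on an infinite horizon}\label{sec:backward}

We now study the equation
\begin{equation}\label{eq:bsde}
-\mathrm dY_t=[\psi(\bx^x_t,Z_t)-\lambda Y_t]\dd t-Z_t\dd W_t .
\end{equation}

\begin{hypothesis}\label{hp:cont}
The function $\psi$ is continuous on $X_\eta\times\Xi$.
\end{hypothesis}

We use the following standard theorem \cite{PP,EPQ}; see \cite[Section 4]{FT02} for cylindrical noise. Let $\xi\in L^2(\cF_T)$. Let $\phi(t,y,z)$ be progressive and uniformly Lipschitz in $(y,z)$, with $\phi(\cdot,0,0)\in\cH^2_T$. Then the equation $-\mathrm dY=\phi(t,Y,Z)\dd t-Z\dd W$, $Y_T=\xi$, has a unique solution with $Y$ continuous and adapted, $\bE\sup_t|Y_t|^2<\infty$ and $Z\in\cH^2_T$. For two sets of data,
\begin{multline}\label{eq:stab}
\bE\sup_{t\le T}|Y'_t-Y_t|^2+\bE\int_0^T|Z'_t-Z_t|^2\dd t\\
\le C\,\bE\Big[|\xi'-\xi|^2+\int_0^T|(\phi'-\phi)(t,Y_t,Z_t)|^2\dd t\Big],
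\end{multline}
where $C$ depends only on $T$ and the Lipschitz constants.

For a progressive $\Xi$-valued process $b$ with $|b|\le K$, set
\[
\rho^b_t=\exp\Big(\int_0^tb_s\dd W_s-\frac12\int_0^t|b_s|^2\dd s\Big).
\]
If $\phi=p_t+b_t\cdot z-\lambda y$, It\^o's formula for $e^{-\lambda t}\rho^b_tY_t$ gives
\begin{equation}\label{eq:linear}
e^{-\lambda t}\rho^b_tY_t=\bE_t\Big[e^{-\lambda T}\rho^b_TY_T+\int_t^Te^{-\lambda s}\rho^b_s\,p_s\dd s\Big].
\end{equation}
Indeed, the stochastic integral is a martingale because $\sup_{t\le T}\rho^b_t$ and $\sup_{t\le T}|Y_t|$ are square integrable and $Z\in\cH^2_T$.

\begin{prop}\label{prop:bsde}
Assume Hypothesis \ref{hp:cont}. For each $x\in X_\eta$, equation \eqref{eq:bsde} has a unique solution $(Y^x,Z^x)$ on $[0,\infty)$ with $Y^x$ bounded and $Z^x\in\cH^2_{\rm loc}$. The function
\[
v(x):=Y^x_0
\]
is continuous, $|v|\le M/\lambda$, and $Y^x_t=v(\bx^x_t)$. For every $T$, the map $x\mapsto Z^x\in\cH^2_T$ is continuous.
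\end{prop}

\begin{proof}
For $w\in C_b(X_\eta)$, solve \eqref{eq:bsde} on $[0,T]$ with $Y_T=w(\bx^x_T)$, and set $S_Tw(x)=Y_0$. By \eqref{eq:stab}, \eqref{eq:psi} and dominated convergence, $S_Tw(x)$ and $Z\in\cH^2_T$ depend continuously on $x$.

By \eqref{eq:psi}, any difference $\psi(\bx^x,Z')-\psi(\bx^x,Z)$ equals $b\cdot(Z'-Z)$, with $b$ parallel to $Z'-Z$ and $|b|\le K$. So \eqref{eq:linear} applies to a solution, with $p=\psi(\bx^x,0)$, and to a difference of solutions, with $p=0$. This gives
\begin{align*}
\|S_Tw\|_\infty&\le e^{-\lambda T}\|w\|_\infty+(1-e^{-\lambda T})M/\lambda,\\
\|S_Tw-S_Tw'\|_\infty&\le e^{-\lambda T}\|w-w'\|_\infty .
\end{align*}

Now start the forward equation at time $t$ from an $\cF_t$-measurable point $\xi$, and solve the corresponding backward equation on $[t,T]$. Its value at time $t$ is $S_{T-t}w(\xi)$. This holds for constant $\xi$ by a time shift, for finitely valued $\xi$ by patching solutions, and in general by approximation and \eqref{eq:stab}. Taking $\xi=\bx^x_t$ we obtain $Y_t=S_{T-t}w(\bx^x_t)$, and therefore $S_T=S_tS_{T-t}$.

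Let $v$ be the unique fixed point of $S_1$ in $C_b(X_\eta)$. Since $S_T$ commutes with $S_1$, we have $S_Tv=v$ for every $T$, and $|v|\le M/\lambda$. The solutions with terminal values $v(\bx^x_T)$ thus satisfy $Y_t=v(\bx^x_t)$, and they fit together to a solution on $[0,\infty)$. If $Y'$ is another bounded solution, \eqref{eq:linear} gives $|Y'_t-Y_t|\le Ce^{-\lambda(T-t)}$ for all $T>t$. Hence $Y'=Y$, and then $Z'=Z$.
\end{proof}

The next hypothesis is needed only to show that $v$ is regular.

\begin{hypothesis}\label{hp:reg}
The maps $f:H\to H$ and $\psi:X_\eta\times\Xi\to\R$ are of class $\cG^1$, and at least one of the following conditions holds.
\begin{enumerate}
\item[(a)] Each functional $h\mapsto\nabla_x\psi(x,z)h$ is continuous for the norm of $X$.
\item[(b)] There are constants $C$ and $\mu<\lambda$ such that, for all $x,h\in X_\eta$, $z\in\Xi$ and $t\ge0$,
\[
|\nabla_x\psi(x,z)h|\le C(1+|z|)|h|_\eta,\qquad |\nabla\bx^x_th|_\eta\le Ce^{\mu t}|h|_\eta\quad\text{a.s.}
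\]
\end{enumerate}
\end{hypothesis}

\begin{rem}\label{rem:reg}
The hypotheses printed in \cite{M} imply this one, with alternative (a). The proof given there uses (b), with $\mu=0$ and without the factor $1+|z|$.

The first bound in (b) holds if $\ell(\cdot,\gamma)$ is Lipschitz uniformly in $\gamma$. By \eqref{eq:flow} and the flow property, the second always holds for some $\mu$, so it is no restriction when $\lambda$ is large. It holds with $\mu=0$, and hence for every $\lambda>0$, if $e^{tB}$ is exponentially stable and $\operatorname{Lip}F\int_0^\infty\|e^{tB}\|_{L(E,X_\eta)}\dd t<1$. To see this, take suprema in the linear equation for $\nabla\bx^xh$.
\end{rem}

\begin{thm}\label{thm:reg}
Under Hypothesis \ref{hp:reg}, the function $v$ is regular.
\end{thm}

\begin{proof}
\emph{Case (a).} We claim that $\ker J$ is dense in $X$. Let $x\in X$ have bounded support. Put $c=\int\kappa x\dd\nu$ and $m_n=\int_{[1,n]}\kappa\dd\nu$, so that $m_n\to\infty$. By \eqref{eq:domain}, $x-c\mathbf 1_{[1,n]}/m_n$ lies in $\ker J$, and its squared distance from $x$ is at most $2|c|^2/m_n$. This proves the claim. By \eqref{eq:ham}, $\nabla_x\psi$ vanishes on $\ker J$, so it vanishes identically. Thus $\psi$ does not depend on $x$, and $v$ is the constant $\psi(0,0)/\lambda$.

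\emph{Case (b).} For $x,y,h\in X_\eta$ put $x_s=x+s(y-x)$ and
\begin{align*}
b_t&=\int_0^1\nabla_z\psi\big(\bx^y_t,Z^x_t+s(Z^y_t-Z^x_t)\big)\dd s,\\
p_t(h)&=\int_0^1\nabla_x\psi(\bx^{x_s}_t,Z^x_t)\,\nabla\bx^{x_s}_th\dd s,\\
\Lambda_T(x,y)h&=\bE\int_0^Te^{-\lambda t}\rho^b_t\,p_t(h)\dd t .
\end{align*}
Then $|b|\le K$, $p(h)\in\cH^2_{\rm loc}$, and
\[
\psi(\bx^y,Z^y)-\psi(\bx^x,Z^x)=p(y-x)+b\cdot(Z^y-Z^x).
\]
Applying \eqref{eq:linear} to $Y^y-Y^x$ we find
\begin{equation}\label{eq:secant}
|v(y)-v(x)-\Lambda_T(x,y)(y-x)|\le2e^{-\lambda T}M/\lambda .
\end{equation}

\emph{First step: $\Lambda_T$ converges as $T\to\infty$.} Fix an integer $k\ge0$. Under the probability $\rho^b_{k+1}\PP$, the process $Y^x$ has drift $\lambda Y^x-\psi(\bx^x,Z^x)+b\cdot Z^x$, of modulus at most $2M+2K|Z^x|$. Apply It\^o's formula to $(Y^x)^2$ on $[k,k+1]$. The quantity $I=\bE\int_k^{k+1}\rho^b_t|Z^x_t|^2\dd t$, first stopped so as to be finite, satisfies
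\[
I\le(M/\lambda)^2+4(M/\lambda)(M+K\sqrt I).
\]
So $I\le C$, uniformly in $k$, $x$ and $y$.

By continuity and separability, the null set in (b) can be chosen independent of $t,x,h$. Use \eqref{eq:flow} up to time $1$, and the flow property and (b) afterwards. We get $|\nabla\bx^{x_s}_th|_\eta\le C\sigma(t)|h|_E$, where $\sigma(t)=t^{-\beta}$ for $t\le1$ and $\sigma(t)=e^{\mu t}$ for $t>1$. Since $\bE\rho^b_t=1$ and $\beta<\frac12$, the Cauchy--Schwarz inequality gives
\begin{align*}
\bE\int_k^{k+1}e^{-\lambda t}\rho^b_t|p_t(h)|\dd t
&\le Ce^{-\lambda k}(1+\sqrt I)\,\|\sigma\|_{L^2(k,k+1)}|h|_E\\
&\le Ce^{-(\lambda-\mu)k}|h|_E .
\end{align*}
These bounds are summable in $k$. Hence $\Lambda_T(x,y)h$ converges, uniformly in $(x,y)$, to a limit $\Lambda(x,y)h$ that is linear in $h$. With \eqref{eq:secant},
\begin{equation}\label{eq:Lambda}
v(y)-v(x)=\Lambda(x,y)(y-x),\qquad|\Lambda(x,y)h|\le C|h|_E .
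\end{equation}

\emph{Second step: continuity in $(x,y)$.} Fix $T$ and $h\in X_\eta$. By \eqref{eq:linear}, $\Lambda_T(x,y)h=\bar Y_0$, where
\[
-\mathrm d\bar Y=[p(h)+b\cdot\bar Z-\lambda\bar Y]\dd t-\bar Z\dd W,\qquad \bar Y_T=0 .
\]
Let $(x^n,y^n)\to(x,y)$, with corresponding processes $p^n$ and $b^n$. By Proposition \ref{prop:bsde}, $Z^{x^n}\to Z^x$ and $Z^{y^n}\to Z^y$ in $\cH^2_T$. Therefore $p^n(h)-p(h)+(b^n-b)\cdot\bar Z$ tends to zero in measure. It is bounded by a constant multiple of $1+|Z^{x^n}|+|Z^x|+|\bar Z|$, so it tends to zero in $\cH^2_T$. By \eqref{eq:stab}, $\Lambda_T(x^n,y^n)h\to\Lambda_T(x,y)h$.

The uniform limit $\Lambda(x,y)h$ is then continuous in $(x,y)$ too. Taking $y=x+\varepsilon h$ in \eqref{eq:Lambda} shows that $v$ is regular, with $\nabla v(x)=\Lambda(x,x)$.
\end{proof}

It remains to identify $Z^x$. For $w\in C_b(X_\eta)$ define
\begin{equation}\label{eq:D}
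D_nw(x)=n\,\bE[w(\bx^x_{1/n})W_{1/n}],\qquad Dw(x)=\lim_{n\to\infty}D_nw(x),
\end{equation}
with $Dw(x)=0$ where the limit does not exist in $\Xi$. By \eqref{eq:bessel} each $D_nw$ is continuous, so $Dw$ is Borel.

\begin{prop}\label{prop:ident}
Let $w\in C_b(X_\eta)$ and $x\in X_\eta$.
\begin{enumerate}
\item[(i)] If $\mathrm dw(\bx^x_t)=q_t\dd t+Z_t\dd W_t$ with $q,Z\in\cH^2_{\rm loc}$, then $Z_t=Dw(\bx^x_t)$, $\mathrm dt\otimes\PP$-a.e.
\item[(ii)] If $w$ is regular, then $Dw(x)=\nabla w(x)G$.
\end{enumerate}
\end{prop}

\begin{proof}
Write $\bx=\bx^x$ and $\delta=1/n$.

(i) By the flow property and It\^o's isometry,
\[
D_nw(\bx_t)=\frac1\delta\,\bE_t\big[(w(\bx_{t+\delta})-w(\bx_t))(W_{t+\delta}-W_t)\big]
=\bE_t\Big[\frac1\delta\int_t^{t+\delta}Z_s\dd s\Big]+\varepsilon_n ,
\]
where $\varepsilon_n$ is the contribution of $q$. By \eqref{eq:bessel}, $|\varepsilon_n|^2\le\bE_t\int_t^{t+\delta}q_s^2\dd s$, which decreases to zero a.s.

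For almost every $t$, the averages of $Z$ converge a.s.\ to $Z_t$, by Lebesgue's differentiation theorem. For almost every $t$, the supremum of their norms is in $L^2(\Omega)$, by the Hardy--Littlewood maximal inequality in $L^2(\mathrm dt)$ and Fubini's theorem. Conditional dominated convergence now gives $D_nw(\bx_t)\to\bE_tZ_t=Z_t$ a.s.

(ii) Write $\bx_\delta=e^{\delta B}x+GW_\delta+R_\delta$ in $E$. From the mild equation,
\[
\bE|R_\delta|_E^2\le C\delta^2+2\int_0^\delta\|(e^{sB}-I)G\|^2_{L_2(\Xi,E)}\dd s=o(\delta).
\]
We have $w(\bx_\delta)-w(e^{\delta B}x)=L_\delta(GW_\delta+R_\delta)$, where $L_\delta\in E^*$ is the average of $\nabla w$ on the segment from $e^{\delta B}x$ to $\bx_\delta$. Both endpoints tend a.s.\ to $x$ in $X_\eta$. So the uniformly bounded functionals $L_\delta$ converge a.s.\ to $\nabla w(x)$ pointwise on $E$, and hence uniformly on compact sets.

The variable $\delta^{-1/2}GW_\delta$ has the law of $GW_1$. For every compact $\mathcal K\subset E$ it follows that
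\[
\limsup_{n\to\infty}\bE\big|(L_\delta-\nabla w(x))\,\delta^{-1/2}GW_\delta\big|^2
\le C\,\bE\big[|GW_1|_E^2\,;\,GW_1\notin\mathcal K\big].
\]
The right side can be made arbitrarily small. Thus
\[
w(\bx_\delta)=w(e^{\delta B}x)+\nabla w(x)GW_\delta+o(\sqrt\delta)\quad\text{in }L^2(\Omega).
\]
Multiply by $W_\delta/\delta$, take expectations, and use \eqref{eq:bessel} on the remainder.
\end{proof}

Under Hypothesis \ref{hp:cont}, Propositions \ref{prop:bsde} and \ref{prop:ident}(i) give $Z^x=Dv(\bx^x)$. Consequently
\begin{equation}\label{eq:ito}
\mathrm d\big(e^{-\lambda t}v(\bx^x_t)\big)
=e^{-\lambda t}\big[-\psi(\bx^x_t,Dv(\bx^x_t))\dd t+Dv(\bx^x_t)\dd W_t\big].
\end{equation}

\section{The stationary Hamilton--Jacobi--Bellman equation}\label{sec:HJB}

\begin{defn}\label{def:sol}
A function $w\in C_b(X_\eta)$ is a \emph{generalized solution} of \eqref{eq:HJB} if, for all $x\in X_\eta$ and $T>0$, we have $Dw(\bx^x)\in\cH^2_T$ and
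\begin{equation}\label{eq:var}
w(x)=e^{-\lambda T}\cP_Tw(x)+\int_0^Te^{-\lambda t}\,\cP_t\big[\psi(\cdot,Dw(\cdot))\big](x)\dd t .
\end{equation}
It is a \emph{mild solution} if it is regular and satisfies \eqref{eq:var} with $\nabla w\,G$ in place of $Dw$.
\end{defn}

The second notion is that of \cite[Definition 8.1]{M}, with the sign of the integral corrected to agree with \eqref{eq:HJB}. By Proposition \ref{prop:ident}(ii), the mild solutions are exactly the regular generalized solutions.

\begin{thm}\label{thm:HJB}
Assume Hypothesis \ref{hp:main}.
\begin{enumerate}
\item Under Hypothesis \ref{hp:cont}, $v(x)=Y^x_0$ is the unique generalized solution of \eqref{eq:HJB}.
\item Under Hypothesis \ref{hp:reg}, $v$ is the unique mild solution of \eqref{eq:HJB}, and $Dv(x)=\nabla v(x)(I-B)Pg$ for every $x\in X_\eta$.
\end{enumerate}
\end{thm}

\begin{proof}
We have $Dv(\bx^x)=Z^x\in\cH^2_{\rm loc}$. Integrating \eqref{eq:ito} and taking expectations gives \eqref{eq:var} for $v$.

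Let $w$ be any generalized solution. By \eqref{eq:var} and the Markov property,
\[
e^{-\lambda t}w(\bx^x_t)+\int_0^te^{-\lambda s}\psi(\bx^x_s,Dw(\bx^x_s))\dd s
\]
is a martingale, square integrable on bounded intervals. By martingale representation it equals $w(x)+\int_0^te^{-\lambda s}Z_s\dd W_s$ for some $Z\in\cH^2_{\rm loc}$. Hence
\[
\mathrm dw(\bx^x_t)=[\lambda w(\bx^x_t)-\psi(\bx^x_t,Dw(\bx^x_t))]\dd t+Z_t\dd W_t .
\]
Proposition \ref{prop:ident}(i) gives $Z=Dw(\bx^x)$. So $(w(\bx^x),Z)$ solves \eqref{eq:bsde} with a bounded first component, and $w(x)=v(x)$ by Proposition \ref{prop:bsde}.

Part 2 follows from part 1, Theorem \ref{thm:reg} and Proposition \ref{prop:ident}(ii).
\end{proof}

\begin{example}\label{ex}
Neither bound can be omitted from Hypothesis \ref{hp:reg}(b). Take $H=\R$, $A=-1$, $a(t)=e^{-t}t^{-3/4}$, $g=0$, $r=0$, and let $\cU$ be a single point. Then $\alpha(a)=3/4$, $\psi(x,z)=\ell(Jx)$, and $e^{tB}$ is exponentially stable (see \cite{BD} or \cite[Proposition 3.6]{M}). The Laplace transform of the linear Volterra equation gives
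\[
J(m-B)^{-1}(I-B)P=1/k_m,\qquad k_m:=1+m\hat a(m),
\]
first for large $m$ and then, by analyticity, for all $m\ge0$.

Let $f(u)=k_mu$ and $e_m=(m-B)^{-1}(I-B)Pk_m\in X_\theta$. Then $Je_m=1$ and $Be_m+F(e_m)=me_m$. For $c\in\R$, the state starting at $ce_m$ is therefore $ce^{mt}e_m$, and
\[
v(ce_m)=\int_0^\infty e^{-\lambda t}\ell(ce^{mt})\dd t .
\]
\begin{enumerate}
\item Let $m=\lambda$ and $\ell=\arctan$. The first bound in (b) holds, while the derivative of the flow grows at least like $e^{\lambda t}$. We have $v(0)=0$, and $v(ce_m)/c\to\infty$ as $c\downarrow0$ by Fatou's lemma. So $v$ is not G\^ateaux differentiable.
\item Let $m=0$ and $\ell(u)=\sin u^2$. For large $\lambda$ the second bound in (b) holds, by Remark \ref{rem:reg}. But $v(ce_0)=\lambda^{-1}\sin c^2$ is not Lipschitz in $c$.
\end{enumerate}
In both cases $f$ and $\psi$ are smooth, and by Theorem \ref{thm:HJB}(1) there is no mild solution.
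\end{example}

\section{Synthesis of the optimal control}\label{sec:control}

We use the weak formulation. An \emph{admissible control system} (a.c.s.) consists of a complete probability space $(\hat\Omega,\hat\cF,\hat\PP)$ with a filtration satisfying the usual conditions, a cylindrical Wiener process $\hat W$ for that filtration, and a predictable $\cU$-valued process $\gamma$. Its state $\bx$ solves \eqref{eq:mild} with $\hat W$ in place of $W$. Its cost is
\[
\bJ(x,\gamma)=\hat\bE\int_0^\infty e^{-\lambda t}\ell(J\bx_t,\gamma_t)\dd t .
\]
The last assumption is \cite[Hypothesis 9.1]{M}, with continuity relaxed to measurability.

\begin{hypothesis}\label{hp:min}
For every $(x,z)\in X_\eta\times\Xi$, the infimum in \eqref{eq:ham} is attained at exactly one point $\Gamma(x,z)\in\cU$, and the map $\Gamma$ is Borel.
\end{hypothesis}

\begin{thm}\label{thm:control}
Assume Hypotheses \ref{hp:main}, \ref{hp:cont} and \ref{hp:min}, and let $x\in X_\eta$.
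\begin{enumerate}
\item Every a.c.s.\ satisfies $\bJ(x,\gamma)\ge v(x)$.
\item An a.c.s.\ has cost $v(x)$ if and only if
\begin{equation}\label{eq:feedback}
\gamma_t=\Gamma(\bx_t,Dv(\bx_t)),\qquad \mathrm dt\otimes\hat\PP\text{-a.e.}
\end{equation}
\item There is an a.c.s.\ satisfying \eqref{eq:feedback}. Its state solves, in the mild sense on $[0,\infty)$ and with $\bx_0=x$, the closed loop equation
\begin{equation}\label{eq:loop}
\mathrm d\bx_t=[B\bx_t+F(\bx_t)]\dd t+G\big[r\big(J\bx_t,\Gamma(\bx_t,Dv(\bx_t))\big)\dd t+\mathrm d\hat W_t\big].
\end{equation}
This system is optimal, and $v$ is the value function.
\end{enumerate}
If Hypothesis \ref{hp:reg} also holds, then $v$ is the unique mild solution of \eqref{eq:HJB}, and $Dv=\nabla v\,(I-B)Pg$ in \eqref{eq:feedback} and \eqref{eq:loop}.
\end{thm}

\begin{proof}
Fix an a.c.s.\ and $T>0$, and set $W_t=\hat W_t+\int_0^tr(J\bx_s,\gamma_s)\dd s$. By Girsanov's theorem, $W$ is a cylindrical Wiener process on $[0,T]$ under a probability equivalent to $\hat\PP$. Under it, $\bx$ is the uncontrolled state driven by $W$. The validity of \eqref{eq:ito} depends only on the joint law of the state and the noise. Hence \eqref{eq:ito} holds for $(\bx,W)$ on $[0,T]$, and by equivalence it holds $\hat\PP$-a.s.

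Put $Z_t=Dv(\bx_t)$ and
\[
\Delta_t=\ell(J\bx_t,\gamma_t)+Z_t\cdot r(J\bx_t,\gamma_t)-\psi(\bx_t,Z_t)\ge0 .
\]
The stopping times $\tau_n=n\wedge\inf\{t:\int_0^t|Z_s|^2\dd s\ge n\}$ increase to infinity. Writing \eqref{eq:ito} in terms of $\hat W$ and taking expectations at $\tau_n$, we get
\[
\hat\bE\Big[e^{-\lambda\tau_n}v(\bx_{\tau_n})+\int_0^{\tau_n}e^{-\lambda t}\ell(J\bx_t,\gamma_t)\dd t\Big]
=v(x)+\hat\bE\int_0^{\tau_n}e^{-\lambda t}\Delta_t\dd t .
\]
Dominated convergence on the left and monotone convergence on the right give the fundamental relation
\[
\bJ(x,\gamma)=v(x)+\hat\bE\int_0^\infty e^{-\lambda t}\Delta_t\dd t .
\]
Since $\Delta_t=0$ exactly when $\gamma_t=\Gamma(\bx_t,Z_t)$, parts 1 and 2 follow.

For part 3, return to the uncontrolled process $\bx^x$ and its Wiener process $W$. Set
\[
b_t=r\big(J\bx^x_t,\Gamma(\bx^x_t,Dv(\bx^x_t))\big),\qquad \hat W_t=W_t-\int_0^tb_s\dd s .
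\]
Under $\rho^b_T\PP$, the process $\hat W$ is a cylindrical Wiener process on $[0,T]$, and $(\bx^x,\hat W)$ satisfies \eqref{eq:loop} there. Represent $\hat W$ by its coordinates in an orthonormal basis. Since $\rho^b$ is a martingale, the laws of this pair on the Polish spaces $C([0,T];X_\eta\times\R^{\mathbb N})$ are consistent. By Kolmogorov's extension theorem they are the marginals of one law $\hat\PP$ on $C([0,\infty);X_\eta\times\R^{\mathbb N})$.

Complete this space and give it the usual augmentation of the canonical filtration. The second coordinate is then a cylindrical Wiener process, and the first coordinate $\bx$ solves \eqref{eq:loop}. The process $\gamma_t=\Gamma(\bx_t,Dv(\bx_t))$ is predictable, being a Borel function of a continuous adapted process. This a.c.s.\ satisfies \eqref{eq:feedback}, so it is optimal by parts 1 and 2.

The final assertion is Theorem \ref{thm:HJB}(2).
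\end{proof}

\end{document}
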